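\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{\textbf{Where does weight decay store a random logic table in a one-level transformer?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-level transformer can compute a function of two adjacent tokens in its attention scores or in its fully connected layer. We determine which one weight decay prefers when the function is a random table over $N$ categories and $N$ is large. The model has Softmax attention, a skip connection, a ReLU layer of arbitrary width and a scalar output. Inputs are one-hot, there is no layer normalization, and the context length and number of heads are fixed.

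The least squared weight norm that fits the table has order $N^{3/5}$, and this order is reached with the table in the scores. With one or two heads, a transformer whose category-to-category scores are zero, frozen or of low rank needs $N^{1-o(1)}$, and a solution using the fully connected layer attains $O(N)$. For weight decay $N^{-\gamma}$ with $\gamma>3/5$, every global minimizer fits the table and loses all its accuracy when these scores are deleted. Its values and fully connected layer can be rounded to $N^{9/5+o(1)}$ bits, while the table needs order $N^2$. With one or two heads, the deletion statement also holds at every zero of the gradient for $\gamma<7/8$, and at every local minimum for $\gamma<1$ if the token vectors have enough spare coordinates. For random tables of $\ell\geq3$ tokens and one or two heads, the least squared norm is $N^{(\ell+1)/3+o(1)}$, and purely positional attention reaches it.
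\end{abstract}

\tableofcontents

\section{Introduction}
When a transformer may evaluate a rule either in self-attention or in its fully connected layer, which one does training select? Shin and Matzinger \cite{SM} raised this question for rules that assign a number to the categories of two adjacent tokens. They programmed both options by hand, computed the zeros of the gradient for two restricted models, and simulated the model that has the choice. We answer the question for minimizers of the loss with weight decay, when the rule is a large random table.

A small example shows why weight decay has a preference.

\medskip
{\footnotesize
Let the current token $X_0$ and the previous token $X_1$ lie in $\{0,1\}$. We want $Y=1$ if they differ and $Y=-1$ otherwise. In the usual picture, attention forms $t=X_0+X_1$ and the fully connected layer computes
$$Y=2\ReLU(t)-4\ReLU(t-1)-1.$$
There is another way. Give the previous position the value $+1$ and the current position the value $-1$, whatever tokens they hold. Give the current position the score $0$. Give the previous one the score $\ln 3$ if the tokens differ and $-\ln3$ if not. After Softmax, attention outputs $Y/2$, and it only remains to multiply by $2$.

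Now shrink the scores to $\pm\ln(101/99)$. Attention outputs $Y/100$. The missing factor $100$ can be shared among three later matrices, each contributing $100^{1/3}\approx4.64$ along a single direction. Every entry of the table has become small, and only a few weights have grown. For a large table this is a good trade.
}
\medskip

We consider texts $X=(X_0,\ldots,X_{M-1})$ with independent entries, uniform on $[N]=\{1,\ldots,N\}$. Positions are counted backwards from the current token $X_0$. The target is
$$Y=g(X_0,\ldots,X_{\ell-1}),\qquad 2\leq\ell\leq M.$$
The table $g$ has $n=N^\ell$ independent entries, either all standard normal or all uniform signs. Normal tables with $\ell=2$ are the ones simulated in \cite{SM}. For a transformer with weights $\theta$ and output $\hat Y$, put
$$\Err=E[(Y-\hat Y)^2],\qquad R=\|\theta\|^2,\qquad J=\Err+\lambda R.$$
Here $E$ averages over texts, and $R$, the sum of all squared weights, is called the \emph{price}. By weight decay we mean the penalty $\lambda R$. The numbers $M$ and $\ell$ and the number of heads $H$ are fixed, and $N\to\infty$. Predicting zero gives $\Err=1+o(1)$, so $\Err\geq1-o(1)$ means that nothing has been learned.

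Section \ref{solutions} gives two solutions. For pairs, the one with the logic in the fully connected layer has price $O(N)$, and the one with the logic in the scores has price $O(N^{3/5})$. Comparing two constructions says nothing about minimizers, because attention could encode the tokens in some unforeseen way that makes the fully connected layer cheap. The main work, in Section \ref{limits}, is to exclude all such encodings at all widths. The exponent $3/5$ is optimal for every fixed $H$. Without learned category-to-category scores, the optimal exponent is $1$ for $H\leq2$, and it exceeds $2/3$ for every fixed $H$. Section \ref{zeros} bounds the weights at every zero of the gradient, and Section \ref{learning} combines these facts into the theorems.

This article belongs to a line of work that measures a network by the size of its weights \cite{Ba}. Weight decay penalizes the total weight of a ReLU layer \cite{NTS} and the nuclear norm of a product of two matrices \cite{SRJ}. In deep networks it favors narrow bottlenecks \cite{Ja}, which is the effect in the example above. Bubeck, Eldan, Lee and Mikulincer \cite{BELM} found that a ReLU layer needs total weight about $\sqrt n$ to memorize $n$ random labels on given, well spread inputs. In our problem the inputs of that layer are themselves produced by trained attention. For attention, Edelman, Goel, Kakade and Zhang \cite{EGKZ} proved norm-based capacity bounds. Kobayashi, Akram and von Oswald \cite{KAO} showed that weight decay pushes the key-query product towards low rank. On our task it forces that product to have rank above $N/\ln^2N$ in the minimizers that fit the table, although rank one is enough for an exact fit.

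The closest result on the location of stored information is due to Nichani, Lee and Bietti \cite{NLB}. They count parameters and show that either the value matrices or the fully connected layer can hold a set of facts. Dong, Noci, Khodak and Li \cite{DNKL} compare the components experimentally by freezing them. We know of no earlier theorem saying which component holds a table at the minimizers of the regularized loss, when both are able to hold it.

\section{Two hand programmed solutions and their price}\label{solutions}
Let $e_1,\ldots,e_N,p_0,\ldots,p_{M-1}$ be the first $N+M$ coordinate vectors of $\RR^d$, and let $\mathcal I$ be their span. Token $j$ is encoded as $x_j=e_{X_j}+p_j$. Head $h$ has $d\times d$ matrices $q_h,k_h,v_h$. With $W_h=k_h^\top q_h$, the model is
\begin{equation}\label{model}
\begin{gathered}
s_{hj}=x_j^\top W_hx_0,\qquad \alpha_{hj}=\frac{\exp(s_{hj})}{\sum_i\exp(s_{hi})},\qquad \bar x_h=\sum_j\alpha_{hj}x_j,\\
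z=x_0+\sum_hv_h\bar x_h,\qquad \hat Y=C\ReLU(Bz+\beta).
\end{gathered}
\end{equation}
The matrix $B$ has $m$ rows $B_i$, and $C$ has one row. This is the architecture of the first solution in \cite{SM}, with Softmax and several heads. The dimensions $d\geq N+M$ and $m\geq2$ are arbitrary. The output matrix and score scaling of \cite{Va} are treated in Subsection \ref{variants}.

The \emph{pair block} of head $h$ is the $N\times N$ matrix $A_h(a,b)=e_a^\top W_he_b$. It is the only part of a score in which two categories meet. To \emph{delete} it means to set these entries of $W_h$ to zero. The \emph{back end} is the map $(X,\alpha)\mapsto\hat Y$ defined by the $v_h$, $B$, $\beta$ and $C$.

Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_*$ is the sum of singular values. We measure the scores, the values and the fully connected layer by
$$S=\sum_h\|W_h\|_*,\qquad \nu^2=\sum_h\|v_h\|^2,\qquad \Phi=\sum_i|C_i|\,\|(B_i,\beta_i)\|.$$
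Since $\|k^\top q\|_*\leq\|k\|\|q\|$, we have
\begin{equation}\label{balance}
2S+\nu^2+2\Phi\leq R.
\end{equation}
Equality can be reached without changing $\hat Y$: factor each $W_h$ by its singular value decomposition and rescale each neuron.

The constant $K$ and the symbols $O(\cdot)$, $o(\cdot)$ may depend on $M,H,\ell$ and on fixed exponents and sequences. They never depend on $d$, $m$ or the weights. ``With high probability'' means with probability over $g$ tending to one. Writing $g_b=g(b,\cdot)$, we have with high probability
$$\|g\|^2=(1+o(1))n,\qquad \max|g|=O(\sqrt{\ln N}),\qquad \max_b\|g_b\|=O(N^{(\ell-1)/2}).$$
Both constructions assume these bounds. They use one head and set all unused weights to zero.

\subsection{First approach: the fully connected layer holds the table}\label{first}
As in the first solution of \cite{SM}, attention adds the relevant tokens with unequal weights. We decode the sum differently, in order to control the price.

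Let $Q=2^\ell$, $\mu\geq2Q^\ell$ and $\tau=(1+\mu)/\sum_{j<\ell}Q^j$. Then $\tau\geq\mu/Q^\ell\geq2$. The numbers
$$\pi_0=(\tau-1)/\mu,\qquad \pi_j=\tau Q^j/\mu\quad(1\leq j<\ell)$$
sum to one and are at least $1/(2Q^\ell)$. If $M=\ell$, take $\alpha=\pi$. Otherwise let $\epsilon=1/(4Q^{\ell+1})$, take $\alpha_j=(1-\epsilon)\pi_j$ for $j<\ell$, and spread the mass $\epsilon$ evenly over the other positions. Put
$$W=\sum_j(\ln\alpha_j)\,p_jp_0^\top,\qquad v=\mu\sum_ae_ae_a^\top+\mu\,p_1\sum_jp_j^\top.$$
The pair block is zero, $S=O(1)$, $\nu^2=O(\mu^2N)$ and $p_1^\top z=\mu$. For any vector $u=\sum_au(a)e_a$ with $u(a)\in\{0,\ldots,Q-1\}$,
\begin{equation}\label{digits}
\Big|\frac{u^\top z}{\tau}-\sum_{j<\ell}Q^ju(X_j)\Big|\leq\frac{\mu\epsilon Q}{\tau}\leq\frac14 .
\end{equation}

{\footnotesize
For example, let $\ell=M=2$ and $\mu=34$. Then $\tau=7$, and the category part of $z$ is $7e_{X_0}+28e_{X_1}$. If $u(X_0)=3$ and $u(X_1)=2$, then $u^\top z/\tau=11=3+4\cdot2$. Both numbers can be read off in base $4$.
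}
\medskip

Consider a product of signs $\chi(X)=\prod_{j<\ell}\chi_j(X_j)$, where $\chi_j\in\{\pm1\}^N$. Let $u(a)$ encode $\chi_0(a),\ldots,\chi_{\ell-1}(a)$ in binary. By \eqref{digits}, $\chi(X)=\psi(u^\top z/\tau)$ for a continuous, compactly supported, piecewise linear $\psi$ that depends only on $\ell$. Write $\psi(t)=\sum_ic_i\ReLU(t-t_i)$. The rows $B_i=u^\top/\tau-t_ip_1^\top/\mu$ then compute $\chi$ exactly, with $O(1)$ neurons and $\Phi=O(\sqrt N/\mu)$.

To write $g$ as a combination of such products, we use Littlewood's argument \cite{Li}. Take any $f\in\RR^n$. Choose $\chi_1,\ldots,\chi_{\ell-1}$ at random, and let $\chi_0(b)$ be the sign of $\langle f_b,\chi_1\otimes\cdots\otimes\chi_{\ell-1}\rangle$. Khintchine's inequality says that a random signed sum $\sum_a\pm t_a$ has mean absolute value at least $\|t\|/\sqrt2$. Applying it $\ell-1$ times, together with Jensen's inequality, gives
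$$\max_\chi\langle f,\chi\rangle\geq2^{-(\ell-1)/2}\sum_b\|f_b\|\geq\frac{\langle f,g\rangle}{\Lambda},\qquad \Lambda=2^{(\ell-1)/2}\max_b\|g_b\|.$$
Hence no hyperplane separates $g/\Lambda$ from the convex hull of the products $\chi$. By Carath\'eodory's theorem it is a convex combination of $n+1$ of them. So $O(n)$ neurons compute $g$ exactly, with $\Phi=O(N^{\ell/2}/\mu)$. We take $\mu=2Q^\ell N^{(\ell-2)/6}$ and balance \eqref{balance}:
\begin{equation}\label{price1}
\boxed{\Err=0,\qquad R=O(N^{(\ell+1)/3}).}
\end{equation}

\subsection{Second approach: the scores hold the table}\label{second}
Let $\ell=2$. Putting the table in the scores and only positions in the values is the second solution of \cite{SM}. We adapt it to Softmax and make the scores small. Let $G\geq2\max|g|$ and $L=\ln^2N$, and put
$$A(a,b)=2\operatorname{artanh}\big(g(b,a)/G\big).$$
Then $|A(a,b)|\leq\min(\ln3,\,3|g(b,a)|/G)$. Take
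$$W=\sum_{a,b}A(a,b)e_ae_b^\top-\sum_bA(b,b)p_0e_b^\top-L\sum_{j\geq2}p_jp_0^\top.$$
The scores are $s_0=0$, $s_1=A(X_1,X_0)$, and $s_j\leq\ln3-L$ for $j\geq2$. For the back end take two neurons, $\beta=0$, and
$$v=G^{1/3}p_1(p_1-p_0)^\top,\qquad B_1=-B_2=G^{1/3}p_1^\top,\qquad C=G^{1/3}(1,-1).$$
The fully connected layer is now a linear map, and
$$\hat Y=G(\alpha_1-\alpha_0)=G(\alpha_0+\alpha_1)\tanh(s_1/2)=(\alpha_0+\alpha_1)Y.$$
Moreover $1-\alpha_0-\alpha_1\leq3Me^{-L}$. Since $\|A\|_*\leq\sqrt N\|A\|=O(N^{3/2}/G)$, the price after balancing is
\begin{equation}\label{trade}
R=O\big(N^{3/2}/G+L+G^{2/3}\big).
\end{equation}
The choice $G=N^{9/10}$ gives
\begin{equation}\label{price2}
\boxed{\Err=O(N^{-2\ln N}),\qquad R=O(N^{3/5}).}
\end{equation}

\section{What the fully connected part cannot store}\label{limits}
We now show that a back end of moderate size cannot fit the table unless the pair blocks are adapted to it. The \emph{Gaussian width} of $\mathcal T\subset\RR^p$ is $\mathbb E\sup_{f\in\mathcal T}\langle\Gamma,f\rangle$, where $\Gamma$ is standard normal. We use four standard facts; see \cite[Chapters 5 and 7]{Ve} for the first three.
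\begin{itemize}
\item[(F1)] (Sudakov--Fernique.) If $\|f_\xi-f_{\xi'}\|\leq\|f'_\xi-f'_{\xi'}\|$ for all $\xi,\xi'$, the Gaussian width of $\{f_\xi\}$ is at most that of $\{f'_\xi\}$. Also, by Jensen's inequality, replacing $\Gamma$ by random signs increases a width by a factor of at most $\sqrt{\pi/2}$.
\item[(F2)] (Sudakov.) A set of Gaussian width $w$ has a $u$-net of size $\exp(O(w^2/u^2))$. The unit ball of $\|\cdot\|_*$ in the $N\times N$ matrices has Gaussian width at most $2\sqrt N$.
\item[(F3)] (Gaussian and Talagrand concentration.) For both kinds of table and every convex $1$-Lipschitz $\varphi$, we have $\mathbb P(|\varphi(g)-\mathbb E\varphi(g)|\geq u)\leq Ke^{-u^2/K}$.
\item[(F4)] Square matrices of size $O(N)$, rank at most $r$ and norm $N^{O(1)}$ have nets of any fixed inverse polynomial accuracy with $\exp(O(rN\ln N))$ members. To see this, round the factors of a singular value decomposition.
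\end{itemize}

\subsection{The case where the pair blocks come from a short list}
Put
$$\kappa=\min(1/2,1/H).$$
Fix $0<\eta<\kappa$ and $D>0$. We call a transformer \emph{light} if all entries of the $W_h$ are at most $N^D$ in absolute value and
\begin{equation}\label{light}
\Phi\leq\Phi_0:=N^{\ell/2-\eta},\qquad \Phi\nu\leq T_0:=N^{\ell/2+\kappa-\eta}.
\end{equation}

\begin{proposition}\label{main}
Fix $\epsilon_N\to0$ and sets $\mathcal A_N$ of $N\times N$ matrices, not depending on $g$, with $\ln|\mathcal A_N|=o(n)$. With high probability, $\Err\geq1-o(1)$ holds simultaneously for all light transformers such that, for each $h$,
\begin{equation}\label{list}
\Phi\nu\,\|A_h-\tilde A_h\|\leq\epsilon_NN\quad\text{for some }\tilde A_h\in\mathcal A_N.
\end{equation}
\end{proposition}

All other weights may depend on $g$ in any way. The usual capacity bound for a ReLU layer stops at $\Phi\nu\approx N^{\ell/2}$. The extra factor $N^\kappa$ has two sources. The values must spread their norm over $N$ categories. The attention weights can be amplified fully, but for given $X_0$ they vary in only a few dimensions.

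\begin{proof}
The error is an average over the values of $X_\ell,\ldots,X_{M-1}$. Fix these tokens, and view $\hat Y$ as a vector in $\RR^n$ indexed by $X\in[N]^\ell$. It suffices to prove $\|g-\hat Y\|\geq(1-o(1))\sqrt n$, uniformly in the weights and in the fixed tokens. We will place $\hat Y$ near one of $e^{o(n)}$ deterministic convex sets, and show that $g$ is far from all of them. We may assume $\Phi>0$.

\medskip\noindent\emph{Step 1: rounding the scores.} The scores have the form
$$s_{hj}=\begin{cases}A_h(X_j,X_0)+F_h(X_j)+F_{hj}(X_0),&1\leq j<\ell,\\ F_{hj}(X_0),&\text{otherwise.}\end{cases}$$
The functions $F_h,F_{hj}$ consist of $O(N)$ numbers of absolute value at most $4N^D$. Round these to multiples of $1/(NT_0)$, and replace $A_h$ by $\tilde A_h$. Softmax is Lipschitz, and the back end is $O(\Phi\nu)$-Lipschitz in $\alpha$. By \eqref{list}, the vector $\hat Y$ therefore moves by $O((\epsilon_N+1/N)\sqrt n)$.

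So we may assume that the attention pattern $\alpha:[N]^\ell\to\RR^{HM}$ belongs to a deterministic list of $e^{o(n)}$ patterns. In each pattern and each head, the positions outside $\{1,\ldots,\ell-1\}$ share their total weight in proportions that depend only on $X_0$.

\medskip\noindent\emph{Step 2: rounding the values.} By the definition of $\Phi$, the vector $\hat Y$ is a convex combination of functions $\pm\ReLU(\Phi(w^\top z+w_0))$ with $\|(w,w_0)\|=1$. Let $U$ be the $d\times HN$ matrix formed by the category columns of $\Phi v_1,\ldots,\Phi v_H$, so that $\|U\|\leq T_0$. Let $\bar e(X)\in\RR^{HN}$ stack the vectors $\sum_{j<\ell}\alpha_{hj}e_{X_j}$. Then
\begin{equation}\label{pre}
\Phi(w^\top z+w_0)=\omega\cdot\alpha(X)+\Phi(w^\top x_0+w_0)+w^\top U\bar e(X).
\end{equation}
Here $\omega_{hj}=\Phi w^\top v_hp_j$ for $j<\ell$, and $\omega_{hj}=\Phi w^\top v_hx_j$ for $j\geq\ell$. These numbers do not depend on $X$ and have absolute value at most $2T_0$.

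By polar decomposition, $w^\top U=w'^\top U'$ with $U'=(U^\top U)^{1/2}$ and $\|w'\|\leq1$. The size of $U'$ is $HN\times HN$, whatever $d$ is. Keep its $r=\lceil N^{1-\eta}\rceil$ largest singular values and apply (F4). We obtain a matrix $\tilde U$, from a deterministic list of size $e^{o(n)}$, with
$$\|\tilde U\|\leq T_0+1,\qquad \|U'-\tilde U\|_{\rm op}\leq T_1:=T_0/\sqrt r+1.$$
Each $X_j$ with $j<\ell$ is uniform, and the attention weights are at most one. Hence the average of $\|\tilde U\bar e(X)\|^2$ over $X$ is at most $H\ell\|\tilde U\|^2/N$.

\medskip\noindent\emph{Step 3: cells.} Let $\delta=N^{-\kappa+\eta/2}$. Put two texts in the same \emph{cell} if they have the same $X_0$ and the same $\lfloor\alpha_{hj}/\delta\rfloor$ for all $h$ and all $1\leq j<\ell$. Since $H\kappa\leq1$, the number of cells is at most
$$N(1+1/\delta)^{H(\ell-1)}=o(n).$$
Let $\bar\alpha(X)$ be the value of $\alpha$ at a fixed representative of the cell of $X$. The last observation of Step 1 gives $\|\alpha-\bar\alpha\|=O(\delta)$ at every $X$.

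Let $\tilde\omega$ be an integer point nearest to $\omega$. We can rewrite \eqref{pre} as $\tilde\omega\cdot\bar\alpha(X)+\xi\cdot\zeta(X)$, where
\begin{align*}
\zeta&=\big(\bar\alpha,\ T_0(\alpha-\bar\alpha),\ \Phi_0(x_0,1),\ \tilde U\bar e,\ T_1\bar e\big),\\
\xi&=\big(\omega-\tilde\omega,\ \omega/T_0,\ (\Phi/\Phi_0)(w,w_0),\ w',\ (U'-\tilde U)^\top w'/T_1\big).
\end{align*}
In the third entries we keep only the first $N+M$ coordinates of $x_0$ and $w$. We have $\|\xi\|\leq K$. The map $\zeta$ depends only on the pattern $\alpha$ and on $\tilde U$. Since $\kappa\leq1/2$,
\begin{equation}\label{Z}
Z^2:=\sum_X\|\zeta(X)\|^2=n\cdot O\Big(1+T_0^2\delta^2+\Phi_0^2+\frac{T_0^2}{N}+T_1^2\Big)=O(n^2N^{-\eta}).
\end{equation}

\medskip\noindent\emph{Step 4: the distance to the table.} Fix $\alpha$ and $\tilde U$ from their lists. Let $\mathcal L\subset\RR^n$ be the space of functions constant on cells, and let $P$ be the orthogonal projection onto $\mathcal L^\perp$. Define
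$$f_{\tilde\omega,\xi}=\ReLU(\tilde\omega\cdot\bar\alpha+\xi\cdot\zeta)-\ReLU(\tilde\omega\cdot\bar\alpha).$$
The subtracted term lies in $\mathcal L$. So the rounded output lies in the convex set
$$\mathcal K=\mathcal L+\operatorname{conv}\big\{\pm f_{\tilde\omega,\xi}:\ \tilde\omega\in\mathbb Z^{HM},\ \|\tilde\omega\|_\infty\leq2T_0+1,\ \|\xi\|\leq K\big\}.$$

Fix $\tilde\omega$ and a sign. Both $P$ and ReLU are contractions, so (F1) gives
$$\mathbb E\sup_\xi\langle\Gamma,\pm Pf_{\tilde\omega,\xi}\rangle\leq\mathbb E\sup_\xi\ \xi\cdot\sum_X\Gamma(X)\zeta(X)\leq KZ.$$
The supremum on the left is a convex $KZ$-Lipschitz function of $\Gamma$. There are $N^{O(1)}$ choices of $\tilde\omega$ and sign. By (F3), the maximum over these choices has mean $O(Z\sqrt{\ln N})$. Using \eqref{Z}, we get for both kinds of table
$$\mathbb E\sup_{f\in\mathcal K}\langle g,Pf\rangle=o(n).$$
For every $f$ we have $\|g-f\|^2\geq\|Pg\|^2-2\langle g,Pf\rangle$. Also $\mathbb E\|Pg\|^2=n-\dim\mathcal L=n-o(n)$. Therefore
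$$\boxed{\mathbb E\operatorname{dist}(g,\mathcal K)^2\geq(1-o(1))\,n.}$$

The distance to $\mathcal K$ is convex and $1$-Lipschitz. By (F3) its variance is $O(1)$, so its mean is at least $(1-o(1))\sqrt n$. For fixed $\varepsilon>0$ and large $N$, it falls below $(1-\varepsilon)\sqrt n$ with probability at most $Ke^{-\varepsilon^2n/K}$. A union bound over the $e^{o(n)}$ choices of $(\alpha,\tilde U)$ finishes the proof.
\end{proof}

\subsection{Three short lists}
Fix matrices $A_h^0$ that do not depend on $g$ and have polynomially bounded entries. We say that the pair blocks are \emph{nearly frozen} if every $A_h-A_h^0$ has rank at most $N/\ln^2N$. This covers frozen blocks. With $A_h^0=0$, it covers deleted blocks and all blocks of such low rank.

\begin{proposition}\label{three}
With high probability, $\Err\geq1-o(1)$ for all light transformers in each of the following cases:
\begin{itemize}
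\item[(i)] $\ell\geq3$;
\item[(ii)] $\ell=2$ and the pair blocks are nearly frozen;
\item[(iii)] $\ell=2$ and $S\Phi\nu\leq\epsilon_N^2N^{3/2}$, for a fixed positive sequence $\epsilon_N\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
In each case we give a list for Proposition \ref{main}. For (i), round all entries of $A_h$ to multiples of $1/(NT_0)$. The logarithm of the size of the list is $O(N^2\ln N)=o(n)$. For (ii), add to $A_h^0$ the net (F4) of accuracy $1/T_0$. Now the logarithm is $O(N^2/\ln N)$.

For (iii), (F2) gives a net of the unit ball of $\|\cdot\|_*$ with accuracy $1/(\epsilon_N\sqrt N)$ and size $\exp(O(\epsilon_N^2N^2))$. The list consists of $0$ and of this net multiplied by each of the $O(\ln N)$ powers of two in $[1/T_0,2N^{D+2}]$. If $\|A_h\|_*\leq1/T_0$, take $\tilde A_h=0$. Otherwise use a power of two between $\|A_h\|_*$ and $2\|A_h\|_*$. Since $\|A_h\|_*\leq S$, we get
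$$\Phi\nu\|A_h-\tilde A_h\|\leq\frac{2S\Phi\nu}{\epsilon_N\sqrt N}\leq2\epsilon_NN.\qedhere$$
\end{proof}

\subsection{Counting the bits outside the scores}
A model could depend on its scores while storing part of the table elsewhere. We next bound how much a cheap back end can store. For comparison, (F3) shows that any fixed vector lies within distance $\sqrt{n/2}$ of $g$ with probability at most $Ke^{-n/K}$. So describing a pair table to mean square error $1/2$ takes at least a constant times $N^2$ bits.

\begin{proposition}\label{bits}
Let $T=O(N^{9/10})$. There is a list of $\exp(O(N^{9/5}\ln^4N))$ back ends, not depending on $g$, such that every back end with $\Phi(1+\nu)\leq T$ is within $O(1/\ln N)$ of a member of the list, uniformly over all texts and all attention weights.
\end{proposition}

\begin{proof}
We may assume $T\geq N^{9/10}$. Such a back end belongs to $T$ times the convex hull of the functions $\pm\ReLU(\xi\cdot(x_0,1,\bar x_1,\ldots,\bar x_H))$ with $\|\xi\|\leq1$. By (F1), on any $p$ inputs this class has width $O(T\sqrt p)$ with respect to random signs. If the inputs are shattered with margin $u$, that width is at least $up$. So the fat-shattering dimension satisfies $\operatorname{fat}(u)=O(T^2/u^2)$.

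By \cite[Theorem 12.8]{AB}, a class on $p$ points with values of size $O(T)$ has a uniform $u$-net of size
$$\exp\Big(O\big((1+\operatorname{fat}(u/4))\ln^2(pT/u)\big)\Big).$$
After doubling $u$, its members can be taken in the class. We apply this with $u=1/\ln N$ to all texts and to a grid of attention weights of mesh $1/N$. This makes $p=N^{O(1)}$. Between grid points a back end varies by $O(T/N)=O(N^{-1/10})$.
\end{proof}

\section{Zeros of the gradient under weight decay}\label{zeros}
Gradient descent need not find a global minimizer. We therefore bound $\Phi$, $\nu$ and $S$ at every point where the gradient of $J$ vanishes. At a kink of ReLU we allow any derivative in $[0,1]$, chosen separately for each neuron and each text. With this convention every local minimum is a zero of the gradient, by Clarke's chain rule \cite[Section 2.3]{Cl}. In this section we only assume $E[Y^2]\leq2$.

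\subsection{The case of an arbitrary zero}
Let $\rho=Y-\hat Y$, let $\sigma_i$ be the derivative of the $i$-th ReLU, and put $y=\sum_iC_i\sigma_iB_i^\top$. Thus $y$ is the gradient of $\hat Y$ with respect to $z$, and $\|y\|\leq\Phi$. Setting the partial derivatives to zero gives
\begin{equation}\label{stat}
\begin{aligned}
\lambda C_i&=E[\rho\ReLU(B_iz+\beta_i)],&\qquad \lambda B_i&=C_iE[\rho\sigma_iz^\top],\\
\lambda\beta_i&=C_iE[\rho\sigma_i],&\lambda v_h&=E[\rho\,y\,\bar x_h^\top].
\end{aligned}
\end{equation}
Take the inner product of each of the first three equations with its own variable, and sum over $i$. Since $\rho\hat Y\leq Y^2/4$,
$$\lambda\|C\|^2=\lambda(\|B\|^2+\|\beta\|^2)=E[\rho\hat Y]\leq\tfrac12 .$$
In particular $E[\rho\hat Y]\geq0$, so $E[\rho^2]\leq E[Y^2]\leq2$. By Cauchy--Schwarz,
\begin{equation}\label{Phi}
\boxed{\Phi\leq\frac1{2\lambda}.}
\end{equation}

The equation for $v_h$ gives in the same way
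$$\lambda\nu^2=E[\rho\,y\cdot(z-x_0)]=\lambda\|B\|^2-E[\rho\,y\cdot p_0]-E[\rho\,y\cdot e_{X_0}].$$
By the equation for $\beta$, we have $E[\rho\,y\cdot p_0]=\lambda\sum_i\beta_iB_ip_0$, which is at most $1/4$ in absolute value. Since $E[(B_ie_{X_0})^2]\leq\|B_i\|^2/N$, the last term is at most $\sqrt2\,\Phi/\sqrt N$ in absolute value. Hence
\begin{equation}\label{nu1}
\boxed{\nu^2\leq\frac1\lambda+\frac1{\lambda^2\sqrt N}.}
\end{equation}

Finally, differentiate $J$ along a rescaling of $q_h$ or of $k_h$. With $\bar s_h=\sum_j\alpha_{hj}s_{hj}$, we find
$$\lambda\|q_h\|^2=\lambda\|k_h\|^2=E\Big[\rho\sum_j\alpha_{hj}(s_{hj}-\bar s_h)\,y\cdot v_hx_j\Big].$$
Put $t_j=\max_is_{hi}-s_{hj}$. Then $\alpha_{hj}\leq e^{-t_j}$, so
$$\sum_j\alpha_{hj}|s_{hj}-\bar s_h|\leq2\sum_jt_je^{-t_j}\leq M.$$
Since $|y\cdot v_hx_j|\leq\sqrt2\,\Phi\nu$, it follows that
\begin{equation}\label{S}
\boxed{S\leq 2HM\,\Phi\nu/\lambda.}
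\end{equation}

\subsection{The case of a local minimum}
The second term in \eqref{nu1} is caused by the skip connection. We can remove it at a local minimum when $d\geq(2H+1)(N+M)$.

By \eqref{stat}, each $v_h$ vanishes on $\mathcal I^\perp$. So the ranges of the $v_h$ span a space $\mathcal V$ of dimension at most $H(N+M)$. Again by \eqref{stat}, the rows of $B$ lie in $\mathcal I+\mathcal V$. By the assumption on $d$, there is a linear map $\Omega$ that sends $\mathcal V$ isometrically into $(\mathcal I+\mathcal V)^\perp$ and vanishes on $\mathcal V^\perp$. For small $t\geq0$, put
$$B(t)=B+\sqrt t\,B\Omega^\top,\qquad v_h(t)=(1-t)v_h+\sqrt t\,\Omega v_h.$$
We have $B\Omega=0$, $\Omega^\top x_0=0$, $\Omega^\top v_h=0$ and $\Omega^\top\Omega v_h=v_h$. Hence $B(t)x_0=Bx_0$ and $B(t)v_h(t)=Bv_h$, so the output is unchanged. On the other hand,
$$\|B(t)\|^2\leq(1+t)\|B\|^2,\qquad \nu(t)^2=(1-t+t^2)\nu^2.$$
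If $\nu^2>\|B\|^2$, the price decreases for small $t>0$, which is impossible at a local minimum. Therefore
\begin{equation}\label{nu2}
\boxed{\nu^2\leq\|B\|^2\leq\frac1{2\lambda}.}
\end{equation}

\section{Learning $q,k,v,B,C$ with weight decay}\label{learning}
We can now compare the two mechanisms when all weights are free. Recall that $M$, $H$ and $\ell$ are fixed, that the table is random, and that $\kappa=\min(1/2,1/H)$. Put
$$\gamma_\ell=\frac{\ell+2\kappa}{3}.$$
For one or two heads, $\gamma_\ell=(\ell+1)/3$, and in particular $\gamma_2=1$. For every $H$ we have $\gamma_2>2/3$.

\subsection{Results}
\begin{theorem}[The price of a table]\label{price}
In model \eqref{model}, the following hold with high probability, uniformly in $d$ and $m$.
\begin{itemize}
\item[(a)] Let $\ell=2$. The second approach has $\Err=o(1)$ and $R=O(N^{3/5})$. For any fixed sequence $R_N=o(N^{3/5})$, every transformer with $R\leq R_N$ has $\Err\geq1-o(1)$.
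\item[(b)] Fix $\gamma<\gamma_\ell$. A transformer with $R\leq N^\gamma$ has $\Err\geq1-o(1)$ if $\ell\geq3$, and also if $\ell=2$ and its pair blocks are nearly frozen.
\end{itemize}
For $H\leq2$ the exponent $\gamma_\ell$ is optimal: with $O(N^\ell)$ neurons, the first approach has zero pair blocks, $\Err=0$ and $R=O(N^{\gamma_\ell})$.
\end{theorem}

\begin{proof}
The upper bounds are \eqref{price1} and \eqref{price2}. By \eqref{balance}, we have $S\leq R$, $\Phi\leq R$ and $\Phi\nu\leq R^{3/2}$. Since $\gamma_\ell\leq\ell/2$, every transformer with $R\leq N^\gamma$ and $\gamma<\gamma_\ell$ is light, for suitable $\eta$ and $D$. Proposition \ref{three}(i) and (ii) give (b). If $R=o(N^{3/5})$, the transformer is light and $S\Phi\nu\leq R^{5/2}=o(N^{3/2})$. Proposition \ref{three}(iii) gives (a).
\end{proof}

So for pairs, learned pair blocks save a power of $N$. For three or more tokens and $H\leq2$, no choice of scores saves a power of $N$ over purely positional attention.

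\begin{theorem}[Where weight decay puts a pair table]\label{where}
Let $\ell=2$ and $\lambda=N^{-\gamma}$, with $\gamma>0$ and $\varepsilon>0$ fixed. In model \eqref{model}, the following hold with high probability, uniformly in $d$ and $m$.
\begin{itemize}
\item[(a)] If $\gamma<3/5$, every global minimizer of $J$ has $\Err\geq1-o(1)$.
\item[(b)] If $\gamma>3/5$, every global minimizer has $\Err=O(N^{3/5-\gamma})$ and $R=O(N^{3/5})$. Its back end can be replaced by one described by $O(N^{9/5}\ln^4N)$ bits, in a code independent of $g$, while changing every prediction by $o(1)$.
\item[(c)] Let $\theta$ be any of the following:
\begin{enumerate}
\item a global minimizer, with $\gamma>3/5$;
\item a zero of the gradient, with $\gamma<5/8+\kappa/2$;
\item a local minimum, with $\gamma<\gamma_2$ and $d\geq(2H+1)(N+M)$;
\item a point where $J\leq2$, with $\gamma<\gamma_2$.
\end{enumerate}
Then deleting the pair blocks of $\theta$ gives $\Err\geq1-o(1)$. Moreover, if $\theta$ itself has $\Err\leq1-\varepsilon$, one of its pair blocks has rank greater than $N/\ln^2N$.
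\end{itemize}
\end{theorem}

\begin{proof}
Global minimizers exist because $J$ is continuous and coercive. Comparison with $\theta=0$ shows that they have $R\leq2N^\gamma$, so (a) follows from Theorem \ref{price}(a).

Comparison with \eqref{price2} gives $\min J=O(\lambda N^{3/5})$. This bounds both $\Err$ and $R$ in (b). It also gives $\Phi(1+\nu)=O(N^{9/10})$, so Proposition \ref{bits} applies.

For (c), we check that $\theta$ is light. In cases 1 and 4, $R\leq N^{\gamma'}$ for some fixed $\gamma'<\gamma_2$, which suffices as in the previous proof. In case 2, \eqref{Phi} and \eqref{nu1} give
$$\Phi\leq N^\gamma,\qquad \Phi\nu\leq N^{3\gamma/2}+N^{2\gamma-1/4}.$$
Here $\gamma<1$, and both exponents in the second bound are below $1+\kappa$. In case 3, \eqref{Phi} and \eqref{nu2} give $\Phi\leq N^\gamma$ and $\Phi\nu\leq N^{3\gamma/2}$, with $\gamma<1$ and $3\gamma/2<1+\kappa$. In both cases \eqref{S} bounds the scores polynomially.

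Deleting the pair blocks keeps a transformer light. Both conclusions now follow from Proposition \ref{three}(ii) with $A_h^0=0$.
\end{proof}

In cases 2 and 3, retraining the back end does not repair the deletion. The bounds \eqref{Phi}, \eqref{nu1} and \eqref{nu2} used only the variables $v_h,B,\beta,C$. So any zero, respectively local minimum, in these variables still has $\Err\geq1-o(1)$.

For the single head studied in \cite{SM}, case 2 has a simple reading. \textbf{If $\gamma<7/8$ and training converges to a zero of the gradient, then, whatever the initialization, any accuracy it has gained on the random pair table depends on the category-to-category scores.}

\subsection{A gradient flow that finds the table}
Theorem \ref{where} does not say that training succeeds, and $\theta=0$ is itself a zero of the gradient. We show that it does succeed from a suitably designed starting point. A gradient flow is an absolutely continuous curve with $\dot\theta=-\nabla J$ almost everywhere, using the convention of Section \ref{zeros}. It satisfies $\dot J=-\|\dot\theta\|^2$ almost everywhere, because an absolutely continuous function has zero derivative almost everywhere on its zero set.

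\begin{theorem}\label{flow}
Let $\ell=2$, $H=1$ and $\lambda=N^{-\gamma}$ with $4/5<\gamma<1$. There is a starting point, not depending on $g$, with the following property. With high probability, along every gradient flow of all the weights from this point and at all times $t\geq1$, we have $\Err=o(1)$, and deleting the pair block gives $\Err\geq1-o(1)$.
\end{theorem}

\begin{proof}
Fix $4/5<\gamma'<\gamma$. Put $R_0=N^{\gamma'}$, $\mu=\sqrt{R_0/N}$ and $L=10\ln N$. Start with $k$ equal to $\mu$ times the projection onto $\mathcal I$, and with
\begin{gather*}
q=-\frac L\mu\sum_{j\geq2}p_jp_0^\top,\qquad v=\sqrt{R_0}\,(p_0p_0^\top+p_1p_1^\top),\\
B_1=\sqrt{R_0}\,p_1^\top,\quad B_2=\sqrt{R_0}\,p_0^\top,\quad \beta_2=-\sqrt{R_0},\quad C_1=-C_2=\sqrt{R_0}.
\end{gather*}
All other weights are zero. Then $\hat Y=R_0^{3/2}(\alpha_1-\alpha_0)=0$, $R=O(R_0)$ and $J=1+o(1)$.

Consider the ball of radius $\mu/L^2$ around this point. In it the scores move by $O(1/L)$. So $\alpha_0$ and $\alpha_1$ are $1/2+o(1)$, the other attention weights are $O(N^{-10})$, and the first two neurons stay active. Hence $y=R_0(p_1-p_0)+o(R_0)$, and for every text
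$$\frac{\partial\hat Y}{\partial s_1}=\alpha_1\,y\cdot v(x_1-\bar x)=\Big(\frac12+o(1)\Big)R_0^{3/2},\qquad \frac{\partial\hat Y}{\partial s_j}=O(N^{-8})\quad(j\geq2).$$
Also $\rho$ is within $O(N^{-8})$ of a function $\rho_0(X_1,X_0)$, obtained by masking the positions $j\geq2$.

Suppose that $\Err\geq1/L^2$ at a point of the ball, and put
$$\Delta W=\sum_{a,b}\rho_0(a,b)e_ae_b^\top-\sum_b\rho_0(b,b)p_0e_b^\top.$$
This direction leaves $s_0$ fixed and changes $s_j$ at rate $\rho_0(X_j,X_0)$ for $j\geq1$. On $\mathcal I$, the least singular value of $k$ is at least $\mu/2$. So these rates are produced by a direction $\Delta q$ of norm $O(N\sqrt\Err/\mu)$. Along it, the derivative of $\Err$ is $-(1+o(1))R_0^{3/2}\Err$. The gradient of the penalty has norm $o(1)$. Therefore
$$\|\nabla J\|\geq\Sigma:=\frac{R_0^2}{KLN^{3/2}},\qquad\text{and }\Sigma\to\infty.$$

The objective can drop by at most $2$. So, as long as the flow stays in the ball with $\Err\geq1/L^2$, it travels a distance at most $2/\Sigma$, during a time at most $2/\Sigma^2<1$. Since $\gamma'>4/5$, we have $2/\Sigma=o(\mu/L^2)$. Hence the flow reaches $\Err\leq1/L^2$ inside the ball before time $1$. At that moment $J\leq1/L^2+O(\lambda R_0)=o(1)$, and $J$ never increases afterwards. Case 4 of Theorem \ref{where}(c) completes the proof.
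\end{proof}

\subsection{Other parametrizations}\label{variants}
Section \ref{limits} concerns only $W_h$, $v_h$ and the ReLU layer, so it also applies to the conventions of \cite{Va}. Let $\ell=2$ and $H\leq2$.

Suppose first that each $v_h$ is the product of a value matrix and an output matrix, both penalized. Then $\nu\leq R$ and $\Phi\nu\leq R^2$, so a transformer is light when $R\leq N^\gamma$ with $\gamma<3/4$. In \eqref{trade} the gain is shared by four matrices, and $G^{2/3}$ becomes $G^{1/2}$. Suppose next that the scores are divided by $\sqrt d$, with $d=O(N)$. This multiplies the first two terms of \eqref{trade} by $O(\sqrt N)$ and does not affect the bounds on $\Phi$ and $\nu$. Optimizing $G$ gives the following prices for reaching $\Err\leq1/2$.

\begin{center}
\begin{tabular}{l|c|c}
&Table in the scores&Nearly frozen pair blocks\\
&(upper bound)&(lower bound)\\\hline\hline
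Model \eqref{model}&$O(N^{3/5})$&$N^{1-o(1)}$\\
With output matrix&$O(N^{1/2})$&$N^{3/4-o(1)}$\\
With scaled scores&$O(N^{4/5})$&$N^{1-o(1)}$\\
With both&$O(N^{2/3})$&$N^{3/4-o(1)}$
\end{tabular}
\end{center}

In each row, let $\gamma$ exceed the exponent of the upper bound. As in Theorem \ref{where}, every global minimizer then has $\Err=o(1)$ and is light. So deleting its pair blocks gives $\Err\geq1-o(1)$.

\section{Conclusion}
Shin and Matzinger showed that self-attention can perform the logic of a category pair. For large random tables in model \eqref{model}, this mechanism is cheaper by a power of $N$ than any solution with nearly frozen pair blocks, and for weight decay $N^{-\gamma}$ with $\gamma>3/5$ the global minimizers use it. For random tables of three or more tokens and at most two heads, the usual division of labor is optimal up to a factor $N^{o(1)}$.

Several questions remain open. We have not proved that training succeeds from a standard random initialization, and we do not know the exact price without learned pair blocks for $H\geq3$. Structured tables, trained embeddings, vector outputs and layer normalization lie outside our theorems and could change the answer.

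\end{document}
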